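# Segmenting Strongly Coherent Gaussian Time Series: A Minimax Rate Faster than Root-T

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis for multivariate time series seeks a rotation that splits a series of length $T$ into subseries with zero spectral coherence across groups. We determine how accurately this can be done when the components within a group are strongly coherent. The series is Gaussian and of fixed dimension. On some frequency band its spectral matrix is confined to a frequency-dependent subspace, apart from a small remainder of order $\sigma^2$. If this subspace has Hölder smoothness $s$ and separates the groups, the segmentation can be estimated at the rate $(\sigma+T^{-s})/\sqrt T$. The estimator uses the number of groups, the dimension of the subspace and an upper bound on $s$, but no bandwidth. A matching lower bound holds for a family of configurations that includes all distinct group sizes, even when the law of the latent series is known. For $\sigma=0$ the minimax rate is then $T^{-s-1/2}$. Finally, the five models used to evaluate frequency components PCA can be segmented without error from at most 13 observations.

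## 1 Introduction

Multivariate time series often contain groups of channels that record the same few sources through different delays and filters. Neighboring wind farms and nearby electrodes are natural examples. Such channels are strongly coherent, and the spectral matrix is close to singular. If a linear transformation isolates the groups, each can be modeled and forecast separately. The best possible accuracy of that transformation is the subject of this paper.

Dynamic principal components (Brillinger, 1981) decorrelate a series by two-sided filters, while second-order source separation (Belouchrani et al., 1997) uses a contemporaneous transformation. The TS-PCA method of Chang, Guo and Yao (2018) allows the transformed series to consist of multivariate subseries. For fixed dimension, their Theorem 1 gives the rate $T^{-1/2}$ under mixing, moment and eigengap conditions. Han et al. (2024) extend the approach to matrix series. Sundararajan (2020) introduces a spectral domain method, FC-PCA, with a band specific variant, and gives the rate $(Th)^{-1/2}$ for a bandwidth $h\to0$. His theory assumes a nonsingular spectral matrix. In all five of his simulation models, however, each subseries consists of lagged copies of one source, so the spectral matrix is singular at every frequency. Our starting point is that this changes the attainable rate.

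Degeneracy is known to help in parametric models. Noise-free finite filters can be identified exactly from a null space (Moulines et al., 1995; Xu et al., 1995). Cao, Picci and Lindquist (2021) exploit the deterministic relations in a process with a rational spectrum of low rank. Pham and Cardoso (2001) observe superefficient separation when a source is silent on an interval, and Lahat, Cardoso and Messer (2012) give Cramér–Rao bounds for multivariate sources in a piecewise stationary model. When the filters are only smooth, a finite record need not satisfy any exact relation. We know of no earlier lower bound, or rate faster than $T^{-1/2}$, for segmentation in this case.

We study Gaussian series of fixed dimension whose dominant spectral subspace has smoothness $s$ and separates the groups, with a small remainder $\sigma^2$. This class is narrower than those of the papers on TS-PCA and FC-PCA. The results are as follows.

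a) The minimax rate is $(\sigma+T^{-s})/\sqrt T$, with no logarithmic factor. The lower bound needs the class to contain a suitable finite moving average, which exists whenever the groups have distinct sizes and one source each.

b) Both structural conditions matter. Take $\sigma=0$ at all frequencies. Without separation of the groups, no estimator beats $T^{-1/2}$. Without zero coherence across groups, the minimax rate becomes $T^{-s}$. In addition, when the assumptions hold at all frequencies and two groups carry a source, FC-PCA cannot beat $T^{-1/2}$ for any nonrandom bandwidth or grid.

c) Lagged-copy models with $m\ge2$ groups of distinct sizes in dimension $p$ can be segmented exactly from $p+m+1$ observations, and not from $p-1$.

Section 2 describes the estimator and states the rates. Section 3 treats the simulation models, and Section 4 concludes. All proofs are in the Appendix.

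## 2 Methodology

Let $X_t=AY_t$, $t=1,\dots,T$, be a zero mean stationary Gaussian series in $\mathbb R^p$ with spectral matrix $f$. The matrix $A=(A_1,\dots,A_m)$ is orthogonal, $m\ge2$, and $A_i$ has $d_i$ columns. The target is $P=(P_1,\dots,P_m)$, where $P_i=A_iA_i'$.

A *segmentation* is an $m$-tuple of nonzero real orthogonal projectors with sum $I$. We write $\|\cdot\|$ for the Frobenius norm and $[G,H]=GH-HG$. The loss is

$$
\ell(Q,P)^2=\min_{\pi}\sum_{i=1}^m\|Q_{\pi(i)}-P_i\|^2,
$$

where $\pi$ ranges over permutations. For projectors of equal rank, $\|Q_i-P_i\|^2=2d_iM^2$, where $M$ is the column space distance used by Sundararajan (2020).

Fix a closed interval $\mathcal W\subset[0,\pi]$ of positive length and an open interval $\mathcal B\supset\mathcal W$. The structure is assumed on $\mathcal B$, and the estimator uses frequencies in $\mathcal W$. The *full band* case is $\mathcal W=[0,\pi]$, $\mathcal B=\mathbb R$. Strong coherence will mean that $f(\omega)$ is nearly confined to the range of a projector $\Pi(\omega)$ of rank $r$, with $1\le r<p$.

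### 2.1 Finding the subseries from the dominant spectral subspace

Fix an integer $q\ge1$ and a nonzero real $C^\infty$ taper $\tau$ with compact support in $(0,1)$. Put $K=r(q+1)$ and $n=\lfloor T/K\rfloor$, and define

$$
\tau_0(t)=\tau(t/n),\qquad \tau_{j+1}(t)=n\{\tau_j(t)-\tau_j(t-1)\}.
$$

For $0\le j\le q$, let $J_j(\omega)$ be the $p\times K$ matrix with $k$th column

$$
n^{-1/2}\sum_{t=1}^n\tau_j(t)X_{(k-1)n+t}\,e^{-\mathrm it\omega}.
$$

Let $\mathcal W_n$ be the set of multiples of $2\pi/n$ in $\mathcal W$, and let $F\asymp T$ be its size. Below, adj denotes the adjugate and $I_{K,r}$ the first $r$ columns of $I_K$.

**Algorithm 1.**

1. At each $\omega\in\mathcal W_n$, let $U$ be the first $r$ columns of $J_0$. Stack $U^*J_0,\dots,U^*J_q$ vertically to form a $K\times K$ matrix $D$.
2. Compute
$$
N=J_0\operatorname{adj}(D)I_{K,r},\qquad g=\det(N^*N),\qquad \widehat\Pi(\omega)=\frac{N\operatorname{adj}(N^*N)N^*}{1+g}.
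$$
3. Output a segmentation $\widehat P$ that minimizes $\sum_i\widehat{\mathcal L}(Q_i)$ over segmentations $Q$, where
$$
\widehat{\mathcal L}(G)=\frac1F\sum_{\omega\in\mathcal W_n}\big\|[\widehat\Pi(\omega),G]\big\|^2 .
$$

The matrix $\widehat\Pi$ is the projector onto the range of $N$, multiplied by the weight $v=g/(1+g)$. The transforms $J_1,\dots,J_q$ measure the leakage caused by the variation of $\Pi$ near $\omega$, and Step 2 combines the segments so as to cancel it. This idea comes from the local polynomial method of system identification (Schoukens et al., 2009; Gevers et al., 2011). Commutation criteria like the one in Step 3 are used in joint block diagonalization (Maehara and Murota, 2011; Cai and Li, 2020).

The key point is that the bias of $\widehat\Pi$ does little harm. Under zero coherence, reversing the sign of one subseries preserves the law of the series on the band. The bias therefore respects the segmentation, and the errors that move $\widehat P$ average out over the $F$ frequencies.

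### 2.2 Theoretical properties

Let $s>0$, $L\ge1$ and $\sigma\in[0,1]$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest one.

**Assumption 1 (zero coherence across groups).** $[f(\omega),P_i]=0$ for all $i$ and all $\omega\in\mathcal B$.

**Assumption 2 (strong coherence within groups).** $f\preceq LI$ at all frequencies. On $\mathcal B$ there are Hermitian projectors $\Pi(\omega)$ of rank $r$, commuting with every $P_i$, such that $\|\Pi\|_{C^s}\le L$ and

$$
L^{-1}\Pi(\omega)\preceq f(\omega)\preceq L\{\Pi(\omega)+\sigma^2I\}.
$$

**Assumption 3 (separation).** Let $\mathcal G$ be the space of real symmetric $G$ with $\operatorname{tr}(P_iG)=0$ for all $i$. Then

$$
\int_{\mathcal W}\|[\Pi(\omega),G]\|^2d\omega\ge L^{-1}\|G\|^2\qquad\text{for all }G\in\mathcal G. \tag{1}
$$

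Assumption 3 says that the only real symmetric matrices commuting with $\Pi$ on $\mathcal W$ are combinations of the $P_i$. Its *weak form* requires (1) only on the subspace $\mathcal G_0$ where $P_iGP_i=0$ for all $i$. Only $\Pi$ has to be smooth; $f$ may be discontinuous.

We begin with the lower bound. A *template* is a trigonometric polynomial $B(\omega)=\sum_{|k|\le k_0}B_ke^{-\mathrm ik\omega}$ with real $p\times r$ coefficients and the following properties:

- it is block diagonal, and block $i$ has $d_i$ rows and at least one column;
- it has rank $r$ at every frequency;
- its range projector satisfies Assumption 3 with $A=I$, for some $L$.

Theorem 3.1(c) gives a template with $r=m$ for any distinct $d_1,\dots,d_m$.

For $1\le a\le p$, let $E_a$ be the $p\times r$ matrix whose only nonzero entry is a one in row $a$ and in the first column of the block containing that row. Read the index $a$ modulo $p$. Given independent standard Gaussian white noises $e_t\in\mathbb R^r$ and $\tilde e_t\in\mathbb R^p$, add faint echoes to the template:

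$$
Y_t=\sum_kB_ke_{t-k}+\eta\sum_{\nu\ge1}3^{-\nu s}E_\nu e_{t-3^\nu}+\sigma\tilde e_t. \tag{2}
$$

If $s$ is an integer, keep only the terms $\nu_0<\nu\le\nu_0+p$, where $\nu_0=\lceil\log_3T\rceil$. Otherwise the echoes do not depend on $T$.

**Theorem 2.1.** *Fix a template, $s>0$ and a sufficiently small $\eta>0$. There are $L_0,T_0,c>0$ such that the following holds for $T\ge T_0$ and $\sigma\in[0,1]$. For every orthogonal $A$, the series $AY_t$ from (2) satisfies Assumptions 1–3 with $L=L_0$. Every estimator $\widetilde P$, even one that knows the law of $Y$, satisfies*

$$
\sup_A\ \mathbb P\Big\{\ell(\widetilde P,P)\ge c\,\frac{\sigma+T^{-s}}{\sqrt T}\Big\}\ge\frac14 .
$$

**Theorem 2.2.** *Let $0<s\le q+1$. There are $C,T_0,\sigma_0,\delta>0$, depending only on $p,q,s,L,\tau,\mathcal W,\mathcal B$, such that the following holds for $T\ge T_0$ and $\sigma\le\sigma_0$.*

*(a) Under Assumptions 1–3, Algorithm 1 with the true $m$ and $r$ satisfies*

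$$
\mathbb E\,\ell(\widehat P,P)^2\le C\,\frac{\sigma^2+T^{-2s}}T .
$$

*(b) Suppose Assumption 3 holds only in its weak form. Given any preliminary estimate $\widetilde P$, restrict Step 3 to $\ell(Q,\widetilde P)\le\delta$. Then the same bound holds for $\mathbb E[\ell(\widehat P,P)^2\,\mathbf 1\{\ell(\widetilde P,P)\le\delta\}]$.*

Suppose that $(p,m,r)$ admits a template, $L\ge L_0$ and $\sigma\le\sigma_0$. Taking the supremum over all Gaussian series that satisfy Assumptions 1–3, we obtain

$$
\inf_{\widetilde P}\ \sup\ \mathbb E\,\ell(\widetilde P,P)^2\asymp\frac{\sigma^2+T^{-2s}}T . \tag{3}
$$

A single band of strong coherence thus gives the same rate as the full band. The next result shows what each ingredient contributes.

**Theorem 2.3.** *Consider the full band case and sufficiently large $T$.*

*(a) Let a fixed series $X$ satisfy Assumptions 1 and 2 with $\sigma=0$. Suppose that the weak form of Assumption 3 fails for every $L$. Then the minimax value of $\mathbb E\ell^2$ over the series $OX_t$, with $O$ in any fixed neighborhood of $I$ in the orthogonal group, is at least $c/T$.*

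*(b) In the setting of (3) with $\sigma=0$ and $L$ sufficiently large, delete Assumption 1. Then the minimax value of $\mathbb E\ell^2$ is of order $T^{-2s}$.*

*(c) Let Assumptions 1 and 2 hold, with $P_1\Pi\ne0$ and $P_2\Pi\ne0$. Let $\widehat S=\sum_{t,u}w_{tu}X_tX_u'$, where $W=(w_{tu})\ne0$ is nonrandom, symmetric and nonnegative definite. Every segmentation $\widetilde P$ obtained by grouping eigenvectors of $\widehat S$ has $\mathbb E\,\ell(\widetilde P,P)^2\ge c/T$.*

The matrix diagonalized by FC-PCA is a nonnegative combination of real parts of periodograms, so part (c) applies to it. For $\sigma=0$ on the full band, part (a) and Theorem 2.2(b) show that weak separation is necessary and sufficient for beating $T^{-1/2}$ locally. The rates $T^{-s}$ and $T^{-s-1/2}$ are also those of deterministic and randomized quadrature (Bakhvalov, 1959). Here zero coherence plays the role of randomization.

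**Remark 2.1 (Number of subseries).** The form $\widehat{\mathcal L}$ does not use $m$. In the setting of Theorem 2.2(a), display (A.6) and the Courant–Fischer theorem show that, on symmetric matrices, it has $m$ eigenvalues at most $C(\sigma+T^{-s})$ and all others above a positive constant. The exceptional probability is $O(T^{-k})$ for every $k$. Hence, when $\sigma=o(1/\log T)$, counting the eigenvalues below $1/\log T$ estimates $m$ consistently.

## 3 The simulation models revisited

Each simulation model of Sundararajan (2020) has subseries of the form

$$
Y_{i,t}=(\phi_{i,1}z_{i,t},\ \phi_{i,2}z_{i,t+1},\ \dots,\ \phi_{i,d_i}z_{i,t+d_i-1})', \tag{4}
$$

with nonzero weights $\phi_{i,k}$ and distinct sizes $d_i$. In this section we allow $m=1$. Of the sources we require only that every finite collection of the $z_{i,t}$ has a joint density.

Following the null space idea of blind channel identification, form the projector onto the orthogonal complement in $\mathbb R^{2p}$ of the vectors $(X_t',X_{t+1}')'$, $1\le t<T$. Let $\Gamma$ be its upper right $p\times p$ block. With $\operatorname{pr}(\cdot)$ the projector onto a column space, put

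$$
\widetilde S=I+\sum_{j=1}^p\big\{\operatorname{pr}(\Gamma^j)+\operatorname{pr}((\Gamma')^j)\big\}. \tag{5}
$$

**Theorem 3.1.** *Consider (4) with distinct $d_1,\dots,d_m$.*

*(a) If $T\ge p+m+1$, then $\widetilde S=\sum_id_iP_i$ almost surely.*

*(b) If $m\ge2$ and $T<p$, then for every estimator there is an $A$ at which it recovers the segmentation exactly with probability at most $1/2$.*

*(c) The matrix $B(\omega)$ with diagonal blocks $(\phi_{i,k}e^{\mathrm i(k-1)\omega})_{k\le d_i}$ is a template for every $\mathcal W$.*

One eigendecomposition of $\widetilde S$ therefore gives $m$, the sizes and the subspaces exactly. It suffices to take $T=10$ in Models 1 and 2, $T=13$ in Models 3 and 4, and $T=9$ in Model 5. For comparison, the maximum $M^2$ reported for Model 1 at $T=200$ is $0.225$ for FC-PCA and $0.142$ for TS-PCA. By Theorem 2.1, exact recovery can be destroyed by a perturbation of the filters that is arbitrarily small in $C^s$.

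## 4 Concluding remarks

The rate $(\sigma+T^{-s})/\sqrt T$ has two factors. The first comes from coherence within groups, and its term $T^{-s}$ arises because an echo delayed beyond the record cannot be told from noise. The second comes from the absence of coherence across groups.

The rate theory is for Gaussian series of fixed dimension with known $r$. Algorithm 1 includes a nonconvex minimization, and we make no claim about its constants or its numerical performance. Growing dimension, non-Gaussian innovations and a rank that changes inside the band are left open.

## References

Bakhvalov, N. S. (1959). On approximate calculation of multiple integrals. *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim.* 4, 3–18.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.* 45, 434–444.

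Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory.* Holden-Day.

Cai, Y. and Li, P. (2020). Identification of matrix joint block diagonalization. arXiv:2011.01111.

Cao, W., Picci, G. and Lindquist, A. (2021). Identification of low rank vector processes. arXiv:2111.10899.

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. *Ann. Statist.* 46, 2094–2124.

Gevers, M., Pintelon, R. and Schoukens, J. (2011). The local polynomial method for nonparametric system identification: improvements and experimentation. *Proc. IEEE CDC–ECC.*

Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2024). Simultaneous decorrelation of matrix time series. *J. Amer. Statist. Assoc.* 119, 957–969.

Lahat, D., Cardoso, J.-F. and Messer, H. (2012). Second-order multidimensional ICA: performance analysis. *IEEE Trans. Signal Process.* 60, 4598–4610.

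Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* 32, 605–620.

Moulines, E., Duhamel, P., Cardoso, J.-F. and Mayrargue, S. (1995). Subspace methods for the blind identification of multichannel FIR filters. *IEEE Trans. Signal Process.* 43, 516–525.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49, 1837–1848.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Schoukens, J., Vandersteen, G., Barbé, K. and Pintelon, R. (2009). Nonparametric preprocessing in system identification: a powerful tool. *Eur. J. Control* 15, 260–274.

Sundararajan, R. R. (2020). Principal component analysis using frequency components of multivariate time series. arXiv:2010.04515.

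Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.

## Appendix: Proofs

Throughout, $\epsilon=\sigma+T^{-s}$ and $T$ is sufficiently large. Positive constants $c,C$ may change from line to line and never depend on $T$ or $\sigma$. We use two standard results.

**Lemma A.1.** *(a) (Two-point bound; Tsybakov, 2009, Chapter 2.) Suppose two laws have Kullback–Leibler divergence at most $1/2$ and their segmentations are at distance $2b$. Then every estimator has loss at least $b$ with probability at least $1/4$ under one of them.*

*(b) (Maurey–Pisier inequality; Pisier, 1986.) If $\zeta$ is standard Gaussian, $\psi$ is smooth with polynomially bounded gradient and $k\ge2$, then $\mathbb E|\psi(\zeta)-\mathbb E\psi(\zeta)|^k\le C_k\mathbb E|\nabla\psi(\zeta)|^k$. The constant does not depend on the dimension.*

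### Proof of Theorem 2.1

Let $\widetilde B$ be the transfer function from $e$ to $Y$ in (2). Then $\|\widetilde B-B\|_{C^s}\le C\eta$. For integer $s$ this holds term by term. For other $s$, differentiate $\lfloor s\rfloor$ times and use

$$
\sum_\nu3^{-\nu b}\min(2,3^\nu|x|)\le C|x|^b,\qquad b=s-\lfloor s\rfloor .
$$

For small $\eta$, the singular values of $\widetilde B$ are bounded above and below. Thus $\Pi=\widetilde B(\widetilde B^*\widetilde B)^{-1}\widetilde B^*$ is block diagonal, bounded in $C^s$, and uniformly within $C\eta$ of the range projector of $B$. Since $2\pi f_Y=\widetilde B\widetilde B^*+\sigma^2I$, Assumptions 1–3 hold. They are preserved by rotation.

For $\nu_0<\nu\le\nu_0+p$, the lag $3^\nu$ is at distance at least $T$ from every other lag in (2). Each vector $e_{t-3^\nu}$ with $1\le t\le T$ therefore enters $Y_1,\dots,Y_T$ exactly once. These terms add white noise that is independent of all other terms in the sample. Because $\sum_{a=1}^pE_aE_a'=I$, the covariance matrix $\Sigma$ of the stacked sample satisfies

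$$
c\epsilon^2I\preceq\Sigma\preceq CI .
$$

Let $O$ be the rotation by an angle $\alpha$ in a coordinate plane joining two blocks. Write $I_T\otimes O=I+H$, so that $\operatorname{tr}H\le0$ and $\|H\|^2\le2T\alpha^2$. Under $A=O$ and $A=I$ the covariance matrices have equal determinants. Their divergence is therefore

$$
\tfrac12\big[\operatorname{tr}\{\Sigma^{-1}(I+H)\Sigma(I+H)'\}-pT\big]
=\operatorname{tr}H+\tfrac12\operatorname{tr}(\Sigma^{-1}H\Sigma H')\le CT\alpha^2/\epsilon^2 .
$$

For small $\alpha$ the two segmentations are at distance $2\sin\alpha$. Take $\alpha=c\epsilon/\sqrt T$ and apply Lemma A.1(a). ∎

### Two lemmas on the local estimator

These lemmas use only Assumption 2. Put $\theta=\epsilon^{1/(q+1)}$, which is as small as needed by the choice of $\sigma_0$ and $T_0$. Since $s\le q+1$, we have $1/n\le C\theta$. At each $\omega\in\mathcal W_n$ choose a unitary matrix $(V,V_\perp)$ with $VV^*=\Pi(\omega)$. Distances between frequencies are taken modulo $2\pi$.

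**Lemma A.2.** *For each $\omega\in\mathcal W_n$ there are nonrandom $(p-r)\times p$ matrices $a_1,\dots,a_q$, with $\|a_k\|\le C\theta^k$, for which the following holds. Define*

$$
\xi_j=V^*J_j,\qquad
\rho_j=\theta^{-(q+1-j)}\Big(V_\perp^*J_j+\sum_{k=1}^{q-j}a_kJ_{j+k}\Big),\qquad 0\le j\le q, \tag{A.1}
$$

*and regard $\zeta_\omega=(\xi,\rho)$ as a real vector.*

*(a) The joint covariance matrix of $(\zeta_\omega)_{\omega\in\mathcal W_n}$ is at most $CI$.*

*(b) Let $X^\circ$ be the frequency component of $X$ on $\mathcal B\cup(-\mathcal B)$, and let $\zeta_\omega^\circ$ be the same linear statistic computed from $X^\circ$. Then $\mathbb E|\zeta_\omega-\zeta_\omega^\circ|^2\le CT^{-3}$.*

*(c) Put $\gamma=1/(16L)$. If $\gamma\le\omega\le\pi-\gamma$, the real covariance matrix of $\xi$ is at least $cI$.*

*Proof.* For $|x|\le\pi$ put $w=1-e^{\mathrm ix}$, so that $|w|\asymp|x|$. Let $\widehat\tau_j(x)=n^{-1/2}\sum_t\tau_j(t)e^{\mathrm itx}$. For fixed $j$ and large $n$, the sequence $\tau_j$ is bounded and supported in $\{1,\dots,n\}$. Hence $\widehat\tau_j=(nw)^j\widehat\tau_0$ and $|\widehat\tau_j|\le C_j\sqrt n$. It follows that, for all fixed $j$ and $k$,

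$$
|\widehat\tau_j(x)|\le C_{j,k}\sqrt n\,(1+n|x|)^{-k}. \tag{A.2}
$$

Writing $X_t=\int e^{\mathrm it\lambda}dZ(\lambda)$, column $k$ of $J_j$ equals $\int\widehat\tau_j(\lambda-\omega)e^{\mathrm i(k-1)n\lambda}dZ(\lambda)$.

Choose $x_0\in(0,1/2]$ such that the closed $x_0$-neighborhood of $\mathcal W$ lies in $\mathcal B$. Taylor's theorem and the power series of $x=-\mathrm i\log(1-w)$ give

$$
I-\Pi(\omega+x)=\sum_{0\le k<s}b_kw^k+O(|w|^s),\qquad |x|\le x_0,
$$

with $b_0=I-\Pi(\omega)$ and $\|b_k\|\le C$. Set $b_k=0$ for $k\ge s$, and $a_k=n^{-k}V_\perp^*b_k$. Then $a_0=V_\perp^*$ and $\|a_k\|\le C\theta^k$.

On $\mathcal B$ we have $\|(I-\Pi)f^{1/2}\|\le C\sigma$. For $|x|\le x_0$ this gives

$$
\Big\|\sum_{k=0}^{q-j}a_k(nw)^kf(\omega+x)^{1/2}\Big\|
\le C(\sigma+|w|^s+|w|^{q+1-j})\le C\theta^{q+1-j}(1+n|x|)^{q+1}.
$$

The same bounds hold for $|x|>x_0$, where the left side is bounded and $|w|\ge c$. By (A.2), each complex entry of $(\xi,\rho)$ therefore has the form $\int\varphi\,dZ$ for a row vector $\varphi$ with

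$$
|\varphi(\lambda)f(\lambda)^{1/2}|\le C\sqrt n\,k_\omega(\lambda),\qquad k_\omega(\lambda)=(1+n|\lambda-\omega|)^{-2}. \tag{A.3}
$$

Now $\sum_\omega k_\omega\le C$ and $n\int k_\omega\le C$. For real vectors $\alpha_\omega$, the Cauchy–Schwarz inequality gives

$$
\operatorname{var}\Big(\sum_\omega\alpha_\omega'\zeta_\omega\Big)\le Cn\int\Big(\sum_\omega|\alpha_\omega|k_\omega\Big)^2\le C\sum_\omega|\alpha_\omega|^2 .
$$

This proves (a). Integrating the square of (A.3) over $|\lambda-\omega|>x_0$ proves (b).

For (c), a real linear functional of $\xi$ of norm one is $\operatorname{Re}\chi$, where

$$
\chi=\int\varphi V^*dZ,\qquad \varphi(\lambda)=\sum_{j,k}\alpha_{jk}^*\widehat\tau_j(\lambda-\omega)e^{\mathrm i(k-1)n\lambda},\qquad\sum_{j,k}|\alpha_{jk}|^2=1 .
$$

The functions $\tau,\tau',\dots,\tau^{(q)}$ are linearly independent, since a nonzero solution of a linear differential equation with constant coefficients cannot have compact support. The matrix $(n^{-1}\sum_t\tau_j(t)\tau_{j'}(t))_{j,j'}$ converges to their Gram matrix. The time segments are disjoint, so Parseval's identity gives $\int|\varphi|^2\ge c$.

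In a fixed neighborhood of $\omega$,

$$
V^*f(\lambda)V\succeq L^{-1}V^*\Pi(\lambda)V\succeq(2L)^{-1}I .
$$

By (A.2), the mass of $|\varphi|^2$ outside that neighborhood tends to zero. Thus $\mathbb E|\chi|^2\ge c$. Also $|\mathbb E\chi^2|\le L\int|\varphi(\lambda)||\varphi(-\lambda)|d\lambda\to0$ uniformly, because $\omega$ and $-\omega$ are at least $2\gamma$ apart. The identity $2\mathbb E(\operatorname{Re}\chi)^2=\mathbb E|\chi|^2+\operatorname{Re}\mathbb E\chi^2$ proves (c). ∎

**Lemma A.3.** *The weight $v$ and the error $R=\widehat\Pi(\omega)-v\Pi(\omega)$ are smooth functions of $\zeta=\zeta_\omega$, and for all $\zeta$,*

$$
\|R\|+\|\nabla R\|\le C\epsilon(1+|\zeta|)^C,\qquad|\nabla v|\le C(1+|\zeta|)^C .
$$

*If $\gamma\le\omega\le\pi-\gamma$, then $\mathbb Ev^2\ge c$.*

*Proof.* Solve (A.1) for $J_q,J_{q-1},\dots,J_0$ in turn. Each $J_j$ is a linear function of $\zeta$ with bounded coefficients, and $\|V_\perp^*J_j\|\le C\theta|\zeta|$. Hence $g$ and

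$$
\Phi=N\operatorname{adj}(N^*N)N^*-g\,\Pi(\omega)
$$

are polynomials in $\zeta$ of bounded degree, and $g\ge0$ has bounded coefficients.

Let $\xi^0$ be the point at which $\xi_0,\dots,\xi_q$ stack to $I_K$. If $\xi=\xi^0$ and all $V_\perp^*J_j$ vanish, then $U=N=V$, $D=I_K$ and $g=1$. By continuity there is $\delta_1>0$, depending only on $p,r,q$, such that

$$
|\xi-\xi^0|\le\delta_1,\quad \max_j\|V_\perp^*J_j\|\le\delta_1
\quad\Longrightarrow\quad g\ge\tfrac12,\quad \|U-V\|\le\tfrac14 . \tag{A.4}
$$

For small $\theta$, the left side holds throughout the ball $\mathcal S=\{|\zeta-(\xi^0,0)|\le\delta_1\}$.

On $\mathcal S$ put $y_j=J_j\operatorname{adj}(D)I_{K,r}$, so that $y_0=N$. The identity $D\operatorname{adj}(D)=\det(D)I_K$ gives $U^*y_j=0$ for $j\ge1$. Hence $\|V^*y_j\|\le\|y_j\|/4$, and so $\|y_j\|\le2\|V_\perp^*y_j\|$, for $j\ge1$. From (A.1),

$$
\|V_\perp^*y_j\|\le C\theta^{q+1-j}+C\sum_{k=1}^{q-j}\theta^k\|y_{j+k}\|,\qquad0\le j\le q .
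$$

Downward induction yields $\|y_j\|\le C\theta^{q+1-j}$ for $j\ge1$. The case $j=0$ then gives $\|V_\perp^*N\|\le C\epsilon$.

On $\mathcal S$ the matrix $N$ is bounded and $\det(N^*N)\ge1/2$. Its range projector therefore has rank $r$ and lies within $C\epsilon$ of $\Pi(\omega)$. Thus $\|\Phi\|\le C\epsilon$ on the fixed ball $\mathcal S$. All norms on polynomials of a fixed degree are equivalent, so every coefficient of $\Phi$ is at most $C\epsilon$. The stated bounds follow from $R=\Phi/(1+g)$ and $v=g/(1+g)$.

Finally, by Lemma A.2(a) and (c), the first condition in (A.4) has probability at least $c$. The second fails with probability at most $C\theta^2$. Hence $v\ge1/3$ with probability bounded away from zero. ∎

### Proof of Theorem 2.2

Write $\widehat{\mathcal L}(G,H)$ for the real bilinear form associated with $\widehat{\mathcal L}$. All arguments $G,H$ are real symmetric.

*Step 1: averaging over frequencies.* Suppose $|\nabla\psi_\omega(\zeta)|\le b(1+|\zeta|)^C$ for all $\omega$. The squared gradient of $F^{-1}\sum_\omega\psi_\omega(\zeta_\omega)$ is $F^{-2}\sum_\omega|\nabla\psi_\omega|^2$. By Lemma A.2(a), $(\zeta_\omega)_\omega$ is the image of a standard Gaussian vector under a linear map of bounded operator norm. Lemma A.1(b) and Minkowski's inequality give

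$$
\Big(\mathbb E\Big|\frac1F\sum_\omega\{\psi_\omega(\zeta_\omega)-\mathbb E\psi_\omega(\zeta_\omega)\}\Big|^k\Big)^{1/k}\le\frac{C_kb}{\sqrt T},\qquad k\ge2. \tag{A.5}
$$

*Step 2: the linear term.* Let $\|G\|=1$. We have $[\widehat\Pi,P_i]=[R,P_i]$. By Lemma A.3, it follows that $\widehat{\mathcal L}(P_i,G)=F^{-1}\sum_\omega\psi_\omega(\zeta_\omega)$ with

$$
|\psi_\omega|+|\nabla\psi_\omega|\le C\epsilon(1+|\zeta|)^C .
$$

In particular, $|\mathbb E\widehat{\mathcal L}(P_i,G)|\le C\epsilon$.

Put $O_i=I-2P_i$, and call $G$ *$i$-odd* if $O_iGO_i=-G$. Replacing $X$ by $O_iX$ leaves $D$ unchanged and replaces $\widehat\Pi$ by $O_i\widehat\Pi O_i$. For $i$-odd $G$, this reverses the sign of $\psi_\omega$. By Assumption 1, the Gaussian series $X^\circ$ and $O_iX^\circ$ have the same spectral matrix, and hence the same law. Therefore $\mathbb E\psi_\omega(\zeta_\omega^\circ)=0$.

The gradient bound, the Cauchy–Schwarz inequality and Lemma A.2(b) now give $|\mathbb E\psi_\omega(\zeta_\omega)|\le C\epsilon T^{-3/2}$. Define

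$$
\Xi=\max_i\ \sup\big\{|\widehat{\mathcal L}(P_i,G)|:\ G\text{ is }i\text{-odd},\ \|G\|=1\big\}.
$$

Applying (A.5) to orthonormal bases of the $i$-odd matrices, we obtain $\mathbb E\,\Xi^2\le C\epsilon^2/T$. This is the only use of Assumption 1.

*Step 3: the quadratic term.* For $G\in\mathcal G$ with $\|G\|=1$,

$$
\mathbb E\|[\widehat\Pi,G]\|^2\ge\tfrac12\,\mathbb Ev^2\,\|[\Pi,G]\|^2-C\epsilon^2 .
$$

Frequencies outside $[\gamma,\pi-\gamma]$ contribute at most $8\gamma=1/(2L)$ to the integral in (1). Riemann sums converge to that integral uniformly over the class, by the Hölder bound on $\Pi$. Lemma A.3 thus gives $\mathbb E\widehat{\mathcal L}(G)\ge2\kappa$ for a constant $\kappa>0$, once $\epsilon$ is small.

Apply (A.5) and Markov's inequality to the entries of $\widehat{\mathcal L}$, with $b=C$, and to those of $\widehat{\mathcal L}(P_i,\cdot)$, with $b=C\epsilon$. For every $k$, outside an event of probability $C_kT^{-k/2}$,

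$$
\widehat{\mathcal L}(G)\ge\kappa\|G\|^2\ \text{ for }G\in\mathcal G,\qquad
|\widehat{\mathcal L}(P_i,H)|\le C\epsilon\|H\|\ \text{ for all }i,H. \tag{A.6}
$$

The loss is bounded, so for $k\ge4s+2$ the exceptional event contributes at most $CT^{-2s-1}$ to the risk. Assume (A.6) from now on.

*Step 4: localization.* Write $\widehat P_i=\sum_jc_{ij}P_j+G_i$, where $c_{ij}=\operatorname{tr}(\widehat P_iP_j)/d_j\in[0,1]$ and $G_i\in\mathcal G$. By the definition of $\widehat P$,

$$
\sum_i\widehat{\mathcal L}(\widehat P_i)\le\sum_i\widehat{\mathcal L}(P_i)\le C\epsilon . \tag{A.7}
$$

Since $\widehat{\mathcal L}^{1/2}$ is a seminorm, (A.6) gives $\|G_i\|\le C\sqrt\epsilon$. By Weyl's inequality, each $c_{ij}$ is within $C\sqrt\epsilon$ of $0$ or $1$. Every row of $(c_{ij})$ has an entry near $1$, because $\widehat P_i\ne0$, and every column sums to one. Hence $(c_{ij})$ is within $C\sqrt\epsilon$ of a permutation matrix, and $\ell(\widehat P,P)\le C\sqrt\epsilon$.

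*Step 5: the rate.* Relabel so that $\ell^2=\sum_i\|\Delta_i\|^2$, where $\ell=\ell(\widehat P,P)$ and $\Delta_i=\widehat P_i-P_i$. Put

$$
\Delta_i^\pm=(\Delta_i\pm O_i\Delta_iO_i)/2 .
$$

The matrix $\Delta_i^-$ is $i$-odd and lies in $\mathcal G_0$. The identity $\widehat P_i^2=\widehat P_i$ reads $O_i\Delta_i^+=\Delta_i^2$, so $\|\Delta_i^+\|\le\|\Delta_i\|^2$. We always have $\widehat{\mathcal L}(H)\le4\|H\|^2$. Hence there is a constant $\delta>0$ such that $\ell\le2\delta$ implies

$$
\widehat{\mathcal L}(\Delta_i)\ge\tfrac\kappa2\|\Delta_i^-\|^2-4\|\Delta_i^+\|^2\ge\tfrac\kappa4\|\Delta_i\|^2 .
$$

Step 4 ensures $\ell\le2\delta$. Expanding the first inequality in (A.7) gives

$$
\tfrac\kappa4\ell^2\le-2\sum_i\widehat{\mathcal L}(P_i,\Delta_i^-+\Delta_i^+)\le2\sqrt m\,\Xi\,\ell+C\epsilon\,\ell^2 .
$$

For small $\epsilon$ this yields $\ell\le C\Xi$, and Step 2 proves (a).

For (b), Step 3 gives (A.6) with $\mathcal G_0$ in place of $\mathcal G$. If $\ell(\widetilde P,P)\le\delta$, then $P$ is feasible and $\ell(\widehat P,P)\le2\delta$. Step 5 therefore applies without Step 4. ∎

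### Proof of Theorem 2.3

*(a)* By compactness, some nonzero $G\in\mathcal G_0$ commutes with $\Pi$ on $[0,\pi]$. It then commutes at all frequencies, since $\Pi(-\omega)=\overline{\Pi(\omega)}$ when $\sigma=0$. Choose $i$ with $\Omega=[P_i,G]\ne0$. The matrix $\Omega$ is antisymmetric, commutes with $\Pi$, and does not commute with $P_i$.

For small $\alpha>0$, the rotation $O=e^{\alpha\Omega}$ moves the segmentation by at least $c\alpha$. Both $f$ and $OfO'$ are supported on the range of $\Pi$, so

$$
\pm(OfO'-f)\preceq C\alpha\Pi\preceq CL\alpha f .
$$

The covariance matrices of the two samples thus have the same range, and their relative eigenvalues $\mu_j$ lie in $[1-C\alpha,1+C\alpha]$. The divergence is $\frac12\sum_j(\mu_j-1-\log\mu_j)\le CT\alpha^2$. Apply Lemma A.1(a) with $\alpha=c/\sqrt T$.

*(b)* Without Assumption 1, the preceding proof still gives $\ell\le C\Xi\le C\epsilon$ on the event (A.6). This proves the upper bound. For the lower bound we construct two series whose samples have exactly the same law.

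Let $B$ be a template and $\beta=\eta T^{-s}$ with $\eta$ small. Put

$$
\Lambda_1=\sum_{\nu=\nu_0+1}^{\nu_0+p}E_\nu e^{-\mathrm i3^\nu\omega},\qquad
\Lambda_2=\sum_{\nu=\nu_0+p+1}^{\nu_0+2p}E_\nu e^{-\mathrm i3^\nu\omega},
$$

and let $\Lambda=\Lambda_1+\Lambda_2$ and $\widetilde B=B+\beta\Lambda$. Let $O$ be the plane rotation from the proof of Theorem 2.1, with angle $c\beta$. Define $\Psi=\beta^{-1}(O-I)B$ and

$$
H=\Lambda_1^*\Psi+\Psi^*\Lambda_1+\tfrac12\big(\Lambda_1^*\Psi\Psi^*\Lambda_2+\Lambda_2^*\Psi\Psi^*\Lambda_1\big).
$$

The matrix $H$ is Hermitian, has real Fourier coefficients, and satisfies $\|H\|\le1/2$ if $c$ is small. Hence

$$
2\pi f_0=\widetilde B(I+H)\widetilde B^*,\qquad2\pi f_1=O\widetilde B\widetilde B^*O'
$$

define spectral matrices of real Gaussian series. As in Theorem 2.1, both satisfy Assumptions 2 and 3 with $\sigma=0$. Their segmentations correspond to $A=I$ and $A=O$, and are at distance at least $cT^{-s}$.

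Regard $z=e^{-\mathrm i3^{\nu_0+1}\omega}$ as a separate variable, and let $\langle\cdot\rangle$ denote the coefficient of $z^0$. Terms of $f_0$ and $f_1$ with a nonzero power of $z$ affect only lags of size at least $3T-4k_0\ge T$. It therefore suffices to show that $\langle f_0\rangle=\langle f_1\rangle$.

The exponents of $z$ in $\Lambda$ are $1,3,\dots,3^{2p-1}$. They are odd, so a product with an odd number of $\Lambda$-factors has no constant term. They are positive and distinct, so

$$
\langle\Lambda\Lambda_1^*\rangle=\langle\Lambda\Lambda_2^*\rangle=I,\qquad
\langle\Lambda\Psi^*\Lambda_1\rangle=0,\qquad
\langle\Lambda_1^*\Psi\Psi^*\Lambda_2\rangle=0 .
$$

Finally, $3^{j_1}-3^{j_2}+3^{j_3}-3^{j_4}=0$ with $j_2\ne j_3$ forces $j_1=j_2$ and $j_3=j_4$. This gives $\langle\Lambda\Lambda_1^*\Psi\Psi^*\Lambda_2\Lambda^*\rangle=\Psi\Psi^*$. These identities and their adjoints yield

$$
2\pi\langle f_0\rangle=BB^*+2\beta^2I+\beta(\Psi B^*+B\Psi^*)+\beta^2\Psi\Psi^*
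=OBB^*O'+2\beta^2I=2\pi\langle f_1\rangle .
$$

The two samples have the same law, and Lemma A.1(a) applies.

*(c)* Normalize $\operatorname{tr}W=1$. The matrix $\Sigma_i=(\mathbb EX_t'P_iX_u)_{t,u}$ is Toeplitz with symbol $\operatorname{tr}(P_if)\ge1/L$ for $i=1,2$. The series $P_1X$ and $P_2X$ are independent, so

$$
\mathbb E\|P_1\widehat SP_2\|^2=\operatorname{tr}(W\Sigma_1W\Sigma_2)\ge c\|W\|^2\ge c/T .
$$

The fourth moment of a Gaussian quadratic form is at most a universal constant times the square of its second moment. The Paley–Zygmund inequality thus gives $\|P_1\widehat SP_2\|\ge c/\sqrt T$ with probability at least some $c_0>0$. Also $\|\widehat S\|\le\operatorname{tr}\widehat S$ and $\mathbb E\operatorname{tr}\widehat S\le C$. By Markov's inequality, $\|\widehat S\|\le2C/c_0$ with probability at least $1-c_0/2$.

Every $\widetilde P_j$ commutes with $\widehat S$. Hence, for every $j$,

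$$
\|P_1\widehat SP_2\|\le\|[\widehat S,P_1]\|=\|[\widehat S,P_1-\widetilde P_j]\|\le2\|\widehat S\|\,\|P_1-\widetilde P_j\| .
$$

It follows that $\ell(\widetilde P,P)\ge c/\sqrt T$ with probability at least $c_0/2$. ∎

### Proof of Theorem 3.1

Let $u_{i,k}$ be the coordinate vector of component $k$ in block $i$.

*(a)* The statistic (5) is equivariant under orthogonal maps, so take $A=I$. The vector $(Y_t',Y_{t+1}')'$ is an injective linear image of

$$
x_t=(z_{i,t+k})_{i\le m,\ 0\le k\le d_i}\in\mathbb R^{p+m}.
$$

The determinant of $(x_1,\dots,x_{p+m})$ is a polynomial in the $z_{i,t}$. It is not identically zero: if $z_i$ is a unit impulse at time $\sum_{j\le i}(d_j+1)$, the matrix is a permutation matrix. So the observed vectors almost surely span the whole image.

The orthogonal complement of that image has dimension $p-m$ and the orthogonal basis

$$
(\phi_{i,k}u_{i,k+1}',\ -\phi_{i,k+1}u_{i,k}')',\qquad1\le k<d_i .
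$$

Consequently $\Gamma=\sum_{i,k}c_{i,k}u_{i,k+1}u_{i,k}'$ with all $c_{i,k}\ne0$. The range of $\Gamma^j$ is spanned by the $u_{i,k}$ with $k>j$, and that of $(\Gamma')^j$ by those with $k\le d_i-j$. Thus $\widetilde S$ is diagonal, and its entry at $(i,k)$ is $1+(k-1)+(d_i-k)=d_i$.

*(b)* It suffices to treat $T=p-1$. Since $d_i\le T$, the vectors $Y_{i,1},\dots,Y_{i,T}$ span $\mathbb R^{d_i}$ almost surely, by the same argument with an impulse at time $d_i$. Choose measurably a unit vector $y$ orthogonal to $Y_1,\dots,Y_T$. Almost surely it lies in no single block. The reflection $O=I-2yy'$ then changes the coordinate segmentation, even up to relabeling, because the sizes are distinct.

Let $A$ be Haar distributed and independent of $Y$. The pairs $(A,Y)$ and $(AO,Y)$ have the same law and produce the same data, but their segmentations differ. An estimator equals each of the two with the same probability. Its success probability, averaged over $A$, is therefore at most $1/2$.

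*(c)* Only Assumption 3 needs checking. The range projector $\Pi$ of $B$ is a trigonometric polynomial. Its coefficient of $e^{\mathrm i\omega}$ is a weighted shift $\Gamma$ of the form found in (a).

Let a real symmetric $G$ commute with $\Pi$ on $\mathcal W$. Then it commutes with $\Gamma$, with $\Gamma'$, and with the range projectors of their powers. By the computation in (a), it commutes with $\sum_id_iP_i$, and hence with each $P_i$. It therefore commutes with

$$
P_i\{\operatorname{pr}(\Gamma^{k-1})-\operatorname{pr}(\Gamma^k)\}=u_{i,k}u_{i,k}',
$$

so $G$ is diagonal. Commutation with $\Gamma$ makes its diagonal constant within each block. The quadratic form in (1) is thus positive definite on $\mathcal G$, and Assumption 3 holds for some $L$. ∎
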